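# Subtree Fragmentation of Cache-Oblivious Tree Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Preorder stores every subtree of a search tree in one memory interval, but searching in it is slow. The van Emde Boas layout has optimal searches for all block sizes, and Ondráček and Mička showed that it divides a subtree into $O(\log\log N)$ intervals. We ask how fast searching can be if every subtree must occupy at most $k$ intervals. We consider static layouts that store each vertex once, in an arbitrary order.

For the complete binary tree of height $h$ and every $k$, the best achievable overhead of searching, taken at the worst block size, is
$$\Theta\!\left(\frac{h^{1/k}}{\min\{k,\;1+(\ln h)/k\}}\right).$$
In particular, asymptotically optimal searching forces $\Omega(\log\log N)$ intervals.

We also find the leading constants for this tree. Fix $0<p<1/2$ and let $H$ be the binary entropy in nats. Expected search cost $(\log_B N)/H(p)+O(1)$, for all large $B$ and random block alignment, requires $(p/H(p)-o(1))\ln h$ intervals. For every $\delta>0$, it is achievable with $(p/H(p)+\delta)\ln h+O(1)$ intervals.

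Finally, no tree is asymptotically worse than the complete one. For every $N$-vertex tree with a known search distribution, the displayed overhead with $h=\log_2 N$ is achievable relative to the optimal expected cost for known block size.

## Introduction

In the *cache-oblivious model* of Frigo et al. [5], memory is transferred in blocks of $B$ cells, and a data structure has to perform well without knowing $B$. For a static tree, the designer chooses only the order of the vertices in memory. Prokop's *van Emde Boas layout (vEB layout)* [10] orders a balanced tree with $N$ vertices so that a search takes $O(\log_B N+1)$ transfers for every $B$.

The cost of searching alone is well understood. Bender et al. [2] proved that its best leading constant is $\log_2 e\approx1.443$. They approached this constant, in expectation over a random placement in memory, by vEB layouts with uneven cuts. Lindstrom and Rajan [7] optimized a locality measure over a wide class of recursive layouts. For trees of arbitrary shape, Gil and Itai [6] minimized the expected search cost when $B$ is known, and Alstrup et al. [1] came within a constant factor of this optimum for all $B$ at once. Demaine, Iacono and Langerman [4] bounded the worst-case cost in terms of the depth of the target.

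Ondráček and Mička [9] brought in another parameter. Their data structure CORoBTS inserts and removes whole subtrees of a tree kept in the vEB order. They show that a subtree of size $S$ occupies $O(\log\log S)$ memory intervals. Each interval is a separate place at which the underlying array must be updated, which gives the term $\log_B N\cdot\log\log S$ in their update bound. The same number counts the sequential reads needed to copy exactly the vertices of a subtree. An analogous count is a standard measure for space-filling curves [8].

We call the largest number of intervals occupied by a subtree the *fragmentation* of the layout. Is doubly logarithmic fragmentation a peculiarity of the vEB recursion, or does fast searching force it? What can be done with two or three intervals? For one known block size, two intervals suffice: cut the tree into pieces of height about $\log B$ and use preorder both among the pieces and inside them. Any obstacle must therefore come from serving many block sizes together. We know of no earlier work on this trade-off.

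We determine the trade-off up to a constant factor for every $k$. Define
$$f(k,L)=\frac{L^{1/k}}{\min\{k,\;1+(\ln L)/k\}}.$$
With fragmentation $k$, searching in the complete binary tree of height $h$ must lose a factor $\Omega(f(k,h))$ at some block size (Theorem 6). This holds for all orders of the vertices, recursive or not. A factor $O(f(k,h))$ is achievable in every $(a,b)$-tree with constant $a$ and $b$ (Theorem 11). Thus two intervals cost a factor $\Theta(\sqrt{\log N})$, three cost $\Theta(\sqrt[3]{\log N})$, and a constant factor needs $\Omega(\log\log N)$ intervals. No layout with optimal searches asymptotically improves the interval bound of [9].

When the factor is constant, we determine the leading constants as well (Theorems 7 and 14). Let
$$H(p)=p\ln\frac1p+(1-p)\ln\frac1{1-p}.$$
For complete binary trees with random block alignment, the optimal trade-off is the curve
$$\text{search cost}\sim\frac{1}{H(p)}\log_B N,\qquad \text{fragmentation}\sim\frac{p}{H(p)}\ln h,\qquad 0<p<\tfrac12 .$$
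The constant $\log_2 e$ of [2] is the endpoint $p\to1/2$, where the fragmentation tends to $\frac12\log_2 h$. Search cost $2\log_B N$ corresponds to about $0.28\log_2 h$ intervals. For comparison, the vEB layout with even cuts has fragmentation $\log_2 h$ when $h$ is a power of two.

Our last result concerns trees of arbitrary shape with a known search distribution. Fragmentation $k$ always permits expected cost within a factor $O(f(k,\log_2 N))$ of the optimum for known $B$ (Theorem 13). In particular, the constant-factor guarantee of [1] for expected cost can be achieved with $O(\log\log N)$ intervals per subtree, however deep the tree is.

## 1 Overview

**Terminology.** We write $\lg$ for $\log_2$. Trees are rooted, the root has depth $0$, and the *height* is the number of levels. A *branch* is a root-to-leaf path. The subtree $T_v$ consists of $v$ and all its descendants. In an *$(a,b)$-tree*, $2\le a\le b$, all leaves have the same depth and the other vertices have between $a$ and $b$ children. We denote by $\mathcal T_h$ the complete binary tree of height $h\ge2$.

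A *layout* assigns distinct integer addresses to the vertices. An *interval* of a vertex set is a maximal sequence of its vertices that are consecutive in memory. Unused cells are ignored here, as they are in the packed memory array of [9]. The *fragmentation* is the maximum, over $v$, of the number of intervals of $T_v$. Our lower bounds allow any number of unused cells, and our layouts have none.

**Search Cost.** For a block size $B$ and an *offset* $\sigma$, the blocks are the address ranges $[\sigma+iB,\sigma+(i+1)B)$. The *cost* of a branch is the number of distinct blocks it meets. This bounds from below the number of transfers with an initially empty cache of any size. In our layouts, a cache of two blocks suffices to achieve the stated bounds.

A layout of a tree of height $h$ has *search ratio* $C$ if every branch costs at most $C\max\{1,h/\lg B\}$ for all $B\ge2$ and all offsets.

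A family of layouts of the trees $\mathcal T_h$ has *leading constant* $\gamma$ if there are $B_0$ and $D$, independent of $h$, such that every branch has expected cost at most $\gamma h/\lg B+D$ for all $B\ge B_0$. As in [2], the expectation is over a uniformly random offset.

**Lower Bounds.** Consider a block that contains a distant ancestor of a random vertex $v$. The subtree $T_v$ is unlikely to contain the first or the last vertex of this block, so its intervals cannot cross the block's boundary. Fast searching forces descendants of $v$ into such blocks at many different scales, and each scale yields another interval. Section 2 counts the scales in two ways, one tight for small $k$ and the other for large $k$.

**Layouts.** One round of cutting a tree into pieces adds at most one interval to each subtree. With $k-1$ rounds we can serve only $k-1$ piece sizes, and block sizes between them suffer. In Section 3 we reduce this loss by using different sizes in different parts of the tree.

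## 2 Lower Bounds

### 2.1 A random branch in memory

Fix a layout of $\mathcal T_h$ and let $v_0,\dots,v_{h-1}$ be a uniformly random branch. We use only block sizes $2^s$ with $0\le s\le h$, all with the same offset, so the blocks are nested. The offset may be fixed, or random and independent of the branch. An offset uniform modulo $2^h$ is uniform for all these sizes.

Let $Q_s(v)$ be the block of size $2^s$ containing $v$, and let $n(s)$ be the cost of the branch for this size.

**Definition 1 (labels and sealing).** The *label* $\beta_j$ is the least $s<h$ such that $Q_s(v_j)$ contains one of $v_0,\dots,v_{j-1}$. If there is no such $s$, then $\beta_j=h$. A non-empty block *seals* a vertex $v$ if neither the first nor the last vertex stored in it belongs to $T_v$.

**Observation 2 (blocks and labels).** Let $s<h$.

- (a) Exactly $n(s)$ labels exceed $s$.
- (b) If $x\le j$ and $\beta_{x+1},\dots,\beta_j\le s$, then $Q_s(v_j)$ contains some $v_i$ with $i\le x$.
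- (c) If a block seals $v$, then every interval of $T_v$ that meets the block lies inside it.

*Proof.* We have $\beta_i>s$ exactly when $v_i$ is the topmost branch vertex in $Q_s(v_i)$. This gives (a), and applying it to the topmost branch vertex in $Q_s(v_j)$ gives (b). For (c), an interval that meets a block and leaves it contains the block's first or last vertex. ∎

**Lemma 3 (random descent).** For $i<j$ and every $s$,

- (a) $\Pr[v_j\in Q_s(v_i)]\le 2^{s-(j-i)}$,
- (b) $\Pr[Q_s(v_i)\text{ does not seal }v_j]\le 2\cdot2^{-(j-i)}$.

*Proof.* Condition on the offset and on $v_i$. The block is then fixed, and $v_j$ is uniform among $2^{j-i}$ vertices. At most $2^s$ of them lie in the block. Their subtrees are disjoint, so at most two of these subtrees contain the first or the last vertex of the block. ∎

### 2.2 Few intervals

For small $k$ we can fix $k$ scales in advance and use a union bound.

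**Lemma 4 (separated scales).** Let $C\ge1$ and $\mathbb E\,n(s)\le Ch/s$ for $1\le s<h$. If the fragmentation is at most $k$, then $C\ge h^{1/k}/(1350k)$.

*Proof.* Put
$$\lambda=\lceil24Ck\rceil,\qquad t_i=6(3\lambda)^i,\qquad s_i=\lambda t_i=t_{i+1}/3 .$$
Suppose that $3t_k\le h$. Choose $d$ uniformly from $\{t_k,\dots,h-1-t_k\}$, independently of everything else. There are at least $h/3$ choices. Let $y_i=v_{d+t_i}$ for $0\le i\le k$. We bound three bad events.

1. *For some $i<k$, a label at a position in $(d-t_i,d+t_i]$ exceeds $s_i$.* Each of the $n(s_i)$ large labels excludes at most $2t_i$ values of $d$. The probability for one $i$ is thus at most
$$\frac{2t_i\cdot Ch/s_i}{h/3}=\frac{6C}{\lambda}\le\frac1{4k},$$
and the total is at most $1/4$.

2. *For some $i<k$ and $x\le d-t_i$, the block $Q_{s_i}(v_x)$ does not seal $v_d$.* By Lemma 3(b), the probability is at most $\sum_i4\cdot2^{-t_i}\le1/8$.

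3. *For some $i<j\le k$, we have $y_j\in Q_{s_i}(y_i)$.* Both $s_i$ and $t_i$ are at most $t_j/3$. By Lemma 3(a), the probability is at most $\sum_{j\ge1}j\,2^{-t_j/3}\le1/8$.

Take an outcome in which none of these events occurs, and let $i<k$. By Observation 2(b), the block $Q_{s_i}(y_i)$ contains some $v_x$ with $x\le d-t_i$, so it seals $v_d$. It therefore contains the whole interval of $T_{v_d}$ in which $y_i$ lies. It contains no $y_j$ with $j>i$. Hence $y_0,\dots,y_k$ lie in $k+1$ different intervals, a contradiction.

It follows that $h<18(3\lambda)^k\le(54\lambda)^k\le(1350Ck)^k$. ∎

### 2.3 Many intervals

For large $k$ we add up the costs of all scales. Averaging over block sizes also underlies the lower bound in [2] and the locality measure in [7]. We organize the labels into their Cartesian tree [12]. The search cost then bounds the sizes of its nodes, and the fragmentation bounds the sizes of their left children.

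**Lemma 5 (entropy inequality).** Let $C\ge1$, $D\ge0$, $g=\lceil3\lg h\rceil+3$ and $s_0=\lceil(C+D)(g+1)\rceil$. Suppose that the fragmentation is at most $k$ and that $\mathbb E\,n(s)\le Ch/s+D$ for $s_0\le s<h$. Then, for every $0<p\le1/2$,
$$(k+1)\ln\frac{1-p}{p}+(C\ln h+C+2D+1)\ln\frac1{1-p}\;\ge\;\ln h-\ln(2es_0).$$

*Proof.* We may assume $h>2s_0$, since otherwise the right side is negative. Call an outcome *regular* if, for all $0\le s<h$,

- (R1) $v_j\notin Q_s(v_i)$ whenever $j-i>s+g$,
- (R2) $Q_s(v_i)$ seals $v_j$ whenever $j-i\ge g$.

For (R1) it suffices to test the largest admissible $s$ for each pair $i,j$. By Lemma 3, (R1) fails with probability at most $h^22^{-g}$ and (R2) with probability at most $4h^22^{-g}$. So the outcome is regular with probability at least $1-1/h$.

We divide the range of positions $[0,h)$ recursively. Given a range $[x,y)$, let $j$ be the smallest position with the largest label among $x+1,\dots,y-1$. If $j$ exists and $\beta_j>s_0$, divide the range into the left part $[x,j)$ and the right part $[j,y)$. Otherwise the range is *final*.

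Let $J$ be the set of dividing positions, so $|J|\le n(s_0)$. For $j\in J$, let $[x_j,y_j)$ be the range divided at $j$, and put
$$m_j=y_j-x_j,\qquad \ell_j=j-x_j .$$
We derive three inequalities for a regular outcome.

*Lengths of ranges.* If the labels at $x+1,\dots,y-1$ are at most $s$, then $y-x\le s+g+1$. This is trivial for $s=h$. For $s<h$ it follows from Observation 2(b), applied to $v_{y-1}$, and from (R1). Hence every final range has length at most $s_0+g+1\le2s_0$, and
$$\sum_{j\in J}m_j\le\sum_{j\in J}\beta_j+(g+1)\,n(s_0).\tag{1}$$

*Lengths of left parts.* Fix a depth $d$ and consider the positions $j\in J$ with $x_j+g\le d<j$. Let $j<j'$ be two of them. Then $x_{j'}<j<j'$, so the choice of $j'$ gives $\beta_j<\beta_{j'}\le h$.

By Observation 2(b), the block $Q_{\beta_j}(v_j)$ contains some $v_i$ with $i\le x_j\le d-g$. By (R2) it seals $v_d$. It does not contain $v_{j'}$, because that would give $\beta_{j'}\le\beta_j$. So $v_j$ and $v_{j'}$ lie in different intervals of $T_{v_d}$.

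Thus each $d$ has at most $k$ such positions. Each $j\in J$ is counted for at least $\ell_j-g$ depths $d$, and therefore
$$\sum_{j\in J}\ell_j\le kh+g\,n(s_0).\tag{2}$$

*Entropy.* Give $[0,h)$ weight $1$. At every division, pass the fraction $p$ of the weight to the left part and the rest to the right part. Let the final ranges have lengths $r_i$ and weights $q_i$. Since $\sum r_i=h$ and $\sum q_i=1$, Jensen's inequality gives
$$\sum_i r_i\ln\frac1{q_i}\ge\sum_i r_i\ln\frac h{r_i}\ge h\ln\frac h{2s_0}.$$
The division at $j$ contributes $\ell_j\ln\frac1p+(m_j-\ell_j)\ln\frac1{1-p}$ to the leftmost sum. Consequently
$$\ln\frac{1-p}p\sum_{j\in J}\ell_j+\ln\frac1{1-p}\sum_{j\in J}m_j\ge h\ln\frac h{2s_0}.\tag{3}$$

Both coefficients in (3) are non-negative, so we may substitute (1) and (2). The resulting left side is non-negative for irregular outcomes too. Its expectation is therefore at least
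$$\Bigl(1-\frac1h\Bigr)h\ln\frac h{2s_0}\ge h\ln\frac h{2es_0}.$$
On the other hand, $\mathbb E\,n(s_0)\le(C+D)h/s_0\le h/(g+1)$, and by Observation 2(a),
$$\mathbb E\sum_{j\in J}\beta_j\le s_0\,\mathbb E\,n(s_0)+\sum_{s=s_0}^{h-1}\mathbb E\,n(s)\le(C+D)h+Ch\ln h+Dh .$$
Dividing by $h$ gives the statement. ∎

### 2.4 The resulting bounds

**Theorem 6 (lower bound on search ratio).** Every layout of $\mathcal T_h$ with fragmentation at most $k$ has search ratio $C=\Omega(f(k,h))$, with an absolute implied constant. This holds even if we only require $\mathbb E\,n(s)\le Ch/s$ for $1\le s\le h$.

*Proof.* The case $s=h$ gives $C\ge1$. Let $R=h^{1/k}$ and $\rho=\ln R$. If $k\le1+\rho$, then $f(k,h)=R/k$ and Lemma 4 applies.

Otherwise $\rho<k$ and $f(k,h)=R/(1+\rho)$. We may assume $C\le R$, and we use Lemma 5 with $D=0$. Since $s_0\le2R(g+1)$ and $\ln h=k\rho\le k^2$, there is an absolute constant $A>0$ with $\ln(2es_0)\le Ak$.

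Put $p=e^{A+2}/R$. If $p>1/2$, then $R=O(1)$ and $C\ge1$ suffices. If $p\le1/2$, then $\ln h\ge\rho\ge2$ and
$$(k+1)\ln\frac{1-p}p\le(k+1)(\rho-A-2)\le\ln h-(A+1)k .$$
Lemma 5 now gives
$$k\le(C\ln h+C+1)\ln\frac1{1-p}\le2Ck\rho\cdot2p .$$
Hence $C\ge R/(4e^{A+2}\rho)$. ∎

**Theorem 7 (lower bound for a given leading constant).** Fix $0<p<1/2$. In every family of layouts with leading constant $1/H(p)$, the layout of $\mathcal T_h$ has fragmentation at least
$$\frac p{H(p)}\ln h-O(\ln\ln h).$$

*Proof.* Use Lemma 5 with $C=1/H(p)$ and the constant $D$ of the family. Its hypothesis holds for large $h$, because then $2^{s_0}\ge B_0$. As $s_0=O(\ln h)$, we get
$$k\ln\frac{1-p}p\ge\Bigl(1-C\ln\frac1{1-p}\Bigr)\ln h-O(\ln\ln h).$$
The identity $H(p)=p\ln\frac{1-p}p+\ln\frac1{1-p}$ shows that the bracket equals $Cp\ln\frac{1-p}p$. Divide by $\ln\frac{1-p}p>0$. ∎

## 3 Layouts with Bounded Fragmentation

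### 3.1 Splitting a tree

We fix a preorder of the tree. All our layouts are built by one operation.

**Definition 8 (cuts and splits).** A *cut* is a set $X$ of vertices containing the root. Deleting the edges from the vertices of $X$ to their parents leaves the *pieces* of $X$. To *split* a piece by a cut, we store the resulting smaller pieces one after another, in the preorder of their roots. Each of them is then either split again or stored in preorder.

Every piece that arises is stored contiguously.

**Lemma 9 (intervals after a split).** Let a piece $P$ be split, and let $v$ belong to the resulting piece $P'$. Then $T_v\cap P$ has at most one more interval than $T_v\cap P'$. The two sets are equal if no other piece of the split hangs below $P'$.

In particular, splitting successively by cuts $X_1\subseteq\dots\subseteq X_{k-1}$ gives fragmentation at most $k$.

*Proof.* The set $(T_v\cap P)\setminus P'$ is the union of the pieces whose roots are proper descendants of $v$. These pieces are consecutive in the preorder of the roots. In a piece stored in preorder, $v$ and its descendants form one interval. The last claim follows by induction. ∎

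### 3.2 Choosing the cuts

Suppose that a probability distribution on the branches is given. Let $\pi(v)$ be the probability that the branch contains $v$, and let $\pi(X)=\sum_{v\in X}\pi(v)$. For a cut $X$, this is the expected number of its pieces met by the branch.

We want to imitate a long sequence of cuts, whose costs double, by only $k-1$ cuts. Keeping every $r$-th cut loses a factor $2^r$. Instead, we divide the tree into $w$ classes and keep a different residue modulo $r$ in each class. The losses then form a geometric series with average $O(2^r/w)$. This is the familiar random shift of a geometric grid, applied to the parts of a single layout.

**Lemma 10 (choice of cuts).** Let $G_0\subseteq G_1\subseteq\cdots$ be cuts with $\pi(G_j)\le2^{j+1}$, and let $k\ge2$ and $L\ge2$. There are integers $c,j^*\ge0$ and cuts $X_1\subseteq\dots\subseteq X_{k-1}$ with the following properties.

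- (a) $2^c=O(f(k,L))$ and $2^{c+j^*}\ge L$.
- (b) For every $0\le j\le j^*$ there is a cut $Y_j\supseteq G_j$ with $\pi(Y_j)\le7\cdot2^{c+j}$, each piece of which is a piece of some $X_i$.
- (c) $Y_{j^*}=X_{k-1}$.

*Proof.* Put $R=L^{1/k}$ and
$$w=\min\{k,\lfloor1+\ln R\rfloor\},\qquad c=\max\{w,\lceil\lg(R/w)\rceil+12\},\qquad r=c+\lfloor\lg w\rfloor .$$
We have $w\le R$, so $c\ge12$. Also $w2^w\le2(1+\ln R)R^{\ln2}=O(R)$, so $2^c=O(R/w)=O(f(k,L))$.

Let $q\ge0$ be the least integer with $2^{(q+1)c}\ge k^8$. Then $qc<8\lg k$, so $q<\lg k$ and $q\le k-2$. Define the *ranks*
$$j(u,i)=(q+1)c-u+ir\qquad(0\le u<w,\quad0\le i\le k-2-q).$$
Since $w\le c\le r$, the ranks are distinct and exceed $qc$. There are at most $k(k-1)$ of them. Let $j^*=j(w-1,k-2-q)$. Then
$$c+j^*=kc+(k-2-q)\lfloor\lg w\rfloor-w+1\ge\lg L+10k-(2+q)\lg w\ge\lg L,$$
where the last step uses $2\lg w\le2k$ and $q\lg w\le qc\le8k$. This proves (a).

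*Segments.* Give each vertex $v$ the weight $\sum2^{-j}\pi(v)$, summed over the ranks $j$ with $v\in G_j$. The total weight is at most $2k(k-1)$. Let $\eta=1/(4k^3)$.

Scan the vertices in preorder and divide them into segments. Start a new segment at $v$ whenever adding $v$ would make the weight of the current segment, not counting its first vertex, exceed $\eta$. This produces at most $1+2k(k-1)/\eta\le k^8$ segments.

Let the cut $X$ consist of the root and all vertices whose parent is in another segment. It contains the first vertex of each segment. A branch is increasing in preorder and so enters each segment at most once. Hence $\pi(X)\le k^8\le2^{(q+1)c}$.

*Colors.* Color the segments independently and uniformly with $0,\dots,w-1$. For a rank $j=j(u,i)$, let $G'_j$ be the set of vertices of color $u$ in $G_j\setminus X$.

The variable $2^{-j}\pi(G'_j)$ is a sum of independent terms from $[0,\eta]$, and its mean is at most $2/w$. Its variance is thus at most $2\eta/w$. By Chebyshev's inequality, it exceeds $3/w$ with probability at most $2\eta w\le1/(2k^2)$. We can therefore fix a coloring with
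$$\pi(G'_j)\le3\cdot2^j/w\quad\text{for all ranks }j.$$

*Cuts.* Define the nested cuts
$$X_i=G_{ic}\quad(1\le i\le q),\qquad X_{q+1+i}=X\cup\bigcup_{u<w}G'_{j(u,i)}\quad(0\le i\le k-2-q).$$
If $j<qc$, take $Y_j=X_i$ with $i=\max\{1,\lceil j/c\rceil\}$. Then $Y_j\supseteq G_j$ and $\pi(Y_j)\le2^{j+c+1}$.

If $qc\le j\le j^*$, let $i_u$ be the least index with $j(u,i_u)\ge j$, and take
$$Y_j=X\cup\bigcup_{u<w}G'_{j(u,i_u)} .$$
This cut contains $G_j$. Every piece of $X$ has a single color $u$, and inside it $Y_j$ agrees with $X_{q+1+i_u}$. So the pieces of $Y_j$ are as required. The ranks $j(u,i_u)$ are distinct and at most $j+r$, which gives
$$\pi(Y_j)\le2^{(q+1)c}+\frac3w\,2^{j+r+1}\le7\cdot2^{c+j}.$$
For $j=j^*$, all the indices $i_u$ equal $k-2-q$, because $w\le r$. This proves (c). ∎

### 3.3 Balanced and arbitrary trees

For balanced trees we apply the lemma to the sequence of levels, which gives a bound for every branch.

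**Theorem 11 (layout of balanced trees).** For all $k\ge1$ and $h\ge2$, every $(a,b)$-tree of height $h$ has a layout with fragmentation at most $k$ and search ratio $O(f(k,h))$. The implied constant depends only on $b$.

*Proof.* For $k=1$ use preorder, where a branch costs at most $h=f(1,h)$.

For $k\ge2$, apply Lemma 10 with $L=h$ to the path $0,\dots,h-1$. Let $t=\lceil\lg h\rceil$, and let $G_j$ consist of the positions divisible by $2^{\max\{t-j,0\}}$. Then $\pi(G_j)\le2^j$. Replace each position in the resulting cuts by the whole corresponding level of the tree, and split by $X_1,\dots,X_{k-1}$. The fragmentation is at most $k$ by Lemma 9.

Given $B$, let $j\ge0$ be least with $2^{t-j}\le\max\{1,\log_bB\}$. Then $2^j=O(\max\{1,h/\lg B\})$, and the pieces of $G_j$ have at most $B$ vertices. If $j\le j^*$, a branch meets at most $7\cdot2^{c+j}$ pieces of $Y_j$. Each is contiguous and so meets at most two blocks. If $j>j^*$, a branch costs at most $h\le2^{c+j}$. ∎

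Now consider any tree with a distribution on its branches. Let $\mathrm{OPT}(B)$ be the least expected cost over all partitions of the vertices into blocks of at most $B$ vertices.

**Lemma 12 (Gil and Itai [6]; see also [1, Lemma 1]).** The value $\mathrm{OPT}(B)$ is attained by a partition in which every block is connected. Equivalently, it is the minimum of $\pi(X)$ over the cuts $X$ whose pieces have at most $B$ vertices.

We select block sizes by doubling the optimal cost, following the idea of Split-and-Refine [1]. In a deep tree there may be $\Theta(\log N)$ such sizes. Storing heavy paths [11] contiguously takes care of all but $O(\log\log N)$ of them.

**Theorem 13 (layout of arbitrary trees).** Let a rooted tree with $N\ge4$ vertices, a distribution on its branches, and $k\ge1$ be given. There is a layout with fragmentation at most $k$ whose expected cost is
$$O\bigl(f(k,\lg N)\bigr)\cdot\mathrm{OPT}(B)$$
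for every $B$ and every offset. The implied constant is absolute. For complete binary trees with the uniform distribution, the factor is asymptotically optimal for every $k$.

*Proof.* Choose the preorder so that the first child of every vertex has a largest subtree. Call the edges to the other children *light*. A light edge at least halves the subtree size, so a branch has at most $\lg N$ of them.

Suppose that the pieces of a cut $Z$ are each stored in preorder. The light edges and the boundaries of the pieces divide a branch into paths stored contiguously. Such a path with $\ell$ vertices meets at most $\ell/B+2$ blocks. The expected number of vertices of a branch is at most $B\cdot\mathrm{OPT}(B)$. The expected cost is therefore at most
$$\mathrm{OPT}(B)+2\lg N+2\pi(Z).\tag{4}$$
With $Z$ consisting of the root alone, this settles $k=1$.

Let $k\ge2$. For $j\ge0$, let $B_j$ be the least block size with $\mathrm{OPT}(B_j)\le2^j$. It exists because $\mathrm{OPT}(N)=1$. Let $F_j$ be an optimal cut for $B_j$ from Lemma 12, and put $G_j=F_0\cup\dots\cup F_j$. Then $\pi(G_j)\le2^{j+1}$. Apply Lemma 10 with $L=\lg N$ and split by $X_1,\dots,X_{k-1}$. The fragmentation is at most $k$ by Lemma 9.

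Given $B$, let $j\ge0$ be least with $\mathrm{OPT}(B)\le2^j$. Then $B_j\le B$ and $2^j\le2\,\mathrm{OPT}(B)$.

- If $j\le j^*$, the pieces of $Y_j$ are contiguous and have at most $B$ vertices. The expected cost is at most $14\cdot2^{c+j}$.
- If $j>j^*$, then (4) with $Z=X_{k-1}$ bounds the expected cost by $\mathrm{OPT}(B)+16\cdot2^{c+j^*}$.

Both bounds are $O(2^c)\cdot\mathrm{OPT}(B)$.

For $\mathcal T_h$ we have $\mathrm{OPT}(B)=O(\max\{1,h/\lg B\})$ when $B\ge2$. The last claim thus follows from Theorem 6. ∎

### 3.4 Reaching the leading constants

The proof of Theorem 7 suggests that a fraction $p$ of the splits containing a level should have that level on their upper side. We enforce this with a binomial pattern, of the kind used by Bentley and Saxe [3] for dynamization. As in [2], the heights of the pieces must also be spread evenly on a logarithmic scale. We arrange this by explicit shifts.

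**Theorem 14 (layout with a given leading constant).** For every $0<p<1/2$ and $\delta>0$, there is a family of layouts of the trees $\mathcal T_h$ with leading constant $1/H(p)$ and fragmentation at most
$$\Bigl(\frac p{H(p)}+\delta\Bigr)\ln h+O(1).$$
The additive constants and the threshold $B_0$ depend only on $p$ and $\delta$.

*Proof.* Let $\gamma=1/H(p)$. Take $p'\in(p,1/2)$ close to $p$ and a large integer $\nu$, and put $\mu=\lfloor p'\nu\rfloor$ and $\Lambda=\binom\nu\mu$. Since $(\ln\Lambda)/\nu\to H(p')>H(p)$, we can ensure
$$\frac\nu{\ln\Lambda}<\gamma,\qquad\frac\mu{\ln\Lambda}<\gamma p+\delta .$$
For an integer $W$ put $\theta=\Lambda^{1/W}$. As $W$ grows, $W(1-1/\theta)$ tends to $\ln\Lambda$. We can therefore fix $W$ and $0<\zeta<1$ with
$$\frac{(1+\zeta)^3\,\nu}{W(1-1/\theta)}\le\gamma.\tag{5}$$

*The pattern.* A *slab* is a half-open interval of real numbers. It holds the levels whose depths it contains. Dividing a slab into an upper and a lower slab splits each piece of the tree held by it. If one side holds no level, the layout does not change.

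To apply the *pattern* to a slab of length $Y$, mark $\Lambda$ equal parts of it. Name them from the top by the binary words of length $\nu$ with exactly $\mu$ zeros, in lexicographic order. The parts with a common prefix form a slab. Starting from the empty prefix, divide this slab according to the next letter whenever both letters occur.

Each part is involved in at most $\nu$ divisions, and it is on the upper side in at most $\mu$ of them. Let $z_1Y,\dots,z_{\Lambda-1}Y$ be the lengths of the slabs that are divided. The numbers $z_i$ do not depend on $Y$, and counting by parts gives $\sum_iz_i\le\nu$.

*The layout.* Divide $[0,h)$ into $W$ equal bands, numbered $u=0,\dots,W-1$. Cover band $u$ by consecutive *initial slabs* of length $\zeta\theta^{-u}h/W$. The last one may overhang the band, and we let the overhang hold no levels. The initial slabs of one band have total length at most $(1+\zeta)h/W$. Altogether there are at most $2W\Lambda/\zeta=O(1)$ of them.

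Split the tree into the pieces held by the initial slabs, using a single cut. Apply the pattern to each initial slab, and then recursively to its parts, for $\lceil\ln h/\ln\Lambda\rceil$ rounds. The final slabs have length at most $1$, so their pieces are single vertices.

By Lemma 9, a division can add an interval only for vertices on its upper side. The fragmentation is thus at most $2+\mu\lceil\ln h/\ln\Lambda\rceil$, as required.

*The search cost.* Let $x=\lg(\zeta B)-1$. For all sufficiently large $B$ we have $x\ge\max\{1,(\lg B)/(1+\zeta)\}$. Consider the maximal slabs of length at most $x$ in the construction. Their number equals the number of initial slabs plus the number of divided slabs longer than $x$.

In round $t\ge0$ and band $u$, the pattern is applied to slabs of length
$$Y=(\zeta h/W)\,\theta^{-(u+Wt)} .$$
There are at most $(1+\zeta)h/(WY)$ such applications. For different pairs $(u,t)$, these lengths are distinct members of one geometric progression with ratio $\theta$. Hence the number of divided slabs longer than $x$ is at most
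$$\sum_i\;\sum_{Y>x/z_i}\frac{(1+\zeta)h}{WY}\le\frac{(1+\zeta)h}{W(1-1/\theta)}\sum_i\frac{z_i}x\le\frac{(1+\zeta)\nu}{W(1-1/\theta)}\cdot\frac hx .$$

A branch meets at most one piece in each of the maximal slabs. This piece is contiguous and has at most $x+1$ levels, so it has fewer than $2^{x+1}=\zeta B$ vertices. With a random offset, it meets at most $1+\zeta$ blocks in expectation. By (5), the expected cost of the branch is at most $\gamma h/\lg B+O(1)$. ∎

## 4 Variants and Future Work

**Average fragmentation.** Lemma 5 uses the fragmentation only in (2), where $kh$ bounds the total number of intervals of $T_{v_0},\dots,T_{v_{h-1}}$. The lemma and Theorem 7 therefore remain true if $k$ is the expected number of intervals of $T_v$, where $v$ is a random vertex on a uniformly random level. Exempting a few unusual subtrees does not avoid the lower bound.

**Small subtrees.** The bound $O(\log\log S)$ of [9] adapts to the size $S$ of the subtree. Theorem 6 shows that it cannot be replaced by $o(\log\log S)$ for all $S$ while keeping optimal searches. It does not determine how many intervals are needed by subtrees much smaller than the whole tree.

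**Updates and copies.** Our results concern static layouts with one copy of each vertex. A read-only tree can avoid the trade-off by keeping a second copy in preorder. The lower bounds count the places that a subtree occupies, so they are not lower bounds on the I/O complexity of updates. We have not analyzed the pointer recalculation of CORoBTS in the layouts of Section 3.
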